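# An Invariance Principle for Sampled-Data Feedback Stabilization of Affine in the Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global sampled-data stabilization is studied for affine in the control systems with unrestricted inputs and a weak control Lyapunov function $V$. The known Lie algebraic extensions of the Artstein-Sontag theorem require that $V$ can be lowered in arbitrarily short time from every nonzero state. We replace this by a condition of LaSalle type. Under a transversality hypothesis, it suffices that the states from which $V$ cannot be lowered locally carry no complete limit of trajectories with $V$ constant. No locally bounded feedback making $V$ nonincreasing is assumed. For analytic single-input systems, transversality can be replaced by the absence of complete orbits of the input field among these states, and an example shows that it cannot simply be dropped. For smooth systems we derive a bracket test, valid when these states are of finite type, and a divergence test, valid when they are nondegenerate and satisfy the accessibility rank condition.

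## 1. Introduction

Sampling allows the stabilization of many systems that admit no continuous static stabilizer; see [6], [17]. This has motivated a search for weaker forms of the Artstein-Sontag condition [1], [15] for systems

$$\dot x=f(x)+\sum_{i=1}^m u_i g_i(x),\qquad (x,u)\in\mathbb R^n\times\mathbb R^m,\qquad f(0)=0. \tag{1.1}$$

We call a $C^1$, positive definite and proper function $V$ a *weak control Lyapunov function* if

$$(g_1V)(x)=\dots=(g_mV)(x)=0\ \Rightarrow\ (fV)(x)\le 0. \tag{1.2}$$

For $m=1$, $g:=g_1$ and $C^2$ data, Tsinias [18, Proposition 2] proved that (1.1) is *Weakly Globally Asymptotically Stabilizable by Sampled-Data Feedback* (SDF-WGAS) if (1.2) holds and the set

$$Z:=\{x\ne0:\ (fV)(x)=(gV)(x)=([f,g]V)(x)=0\} \tag{1.3}$$

is empty. Tsinias and Theodosis [19], and then Chrysafi and Tsinias [5], allowed $Z\neq\emptyset$ by imposing higher order bracket conditions at each of its points. Piecewise defined functions are treated in [20], and related Lyapunov-like functions determined by brackets in [12]. All these results rest on lowering the function in arbitrarily short time from *every* nonzero state.

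LaSalle's principle suggests that exceptional states should be harmless unless they contain an invariant set. This is the basis of the Jurdjevic-Quinn method [9], [7], [11], which starts from a regular feedback making $V$ nonincreasing. Such a feedback is constructed in [4] for weakly minimum phase systems of relative degree one. Invariance principles for differential inclusions, such as that of [2], likewise use locally bounded velocities. Under (1.2) alone, there may be no locally bounded feedback of this kind (Example 2), and the direct analogue of LaSalle's principle is false (Example 1).

The present paper proves an invariance principle that needs no such feedback. It is organized as follows. Section 2 reduces stabilization to the absence of certain compact sets, called traps (Proposition 1). Section 3 contains the main result (Proposition 2), which applies to locally Lipschitz multi-input systems under a transversality hypothesis. For one input it gives the following statement, in which a *motion* is a locally uniform limit of trajectories.

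> *Let $f,g,V$ be real analytic and let (1.2) hold. If no set $Z\cap\{V=c\}$ contains a complete orbit of $g$ or a complete motion, then (1.1) is SDF-WGAS.*

Section 4 treats smooth systems. Proposition 3 gives a Jurdjevic-Quinn type test under a finite type hypothesis. Proposition 4 shows that, in the nondegenerate accessible case, even complete motions are harmless if the zero dynamics expands volume along them. The conditions of Propositions 2–4 are sufficient ones. As in [18], the inputs are unrestricted, and the feedback may be discontinuous in the state and nonconstant between samples.

*Notation and Definitions:* Throughout, $f$ and the $g_i$ are locally Lipschitz, and $V$ is $C^1$, positive definite and proper. Smooth means $C^\infty$. A *trajectory* is a solution of (1.1) for a measurable, locally essentially bounded control. We write $X\phi:=(D\phi)X$, $\mathrm{ad}_XY:=[X,Y]:=XY-YX$, and $e^{tX}$ for the local flow of $X$. A *continuum* is a nonempty compact connected set.

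**Definition 1.** System (1.1) is *$V$-stabilizable* if for every $\varepsilon>0$ there are controls $\varphi(\cdot,h,x):[0,h]\to\mathbb R^m$, for $h>0$ and $x\in\mathbb R^n$, with $\varphi(\cdot,h,0)=0$ and the following property. For every sequence $0=t_0<t_1<\dots\to\infty$, the solutions of (1.1) with

$$u(t)=\varphi(t-t_i,\ t_{i+1}-t_i,\ x(t_i)),\qquad t\in[t_i,t_{i+1}),$$

exist for all $t\ge0$, tend to zero uniformly for $x(0)$ in bounded sets, and satisfy

$$V(x(t))\le(1+\varepsilon)V(x(0)),\qquad t\ge0. \tag{1.4}$$

This implies SDF-WGAS in the sense of [18], by taking $t_i=i\sigma$. It also implies the semi-global stabilizability for arbitrary partitions considered in [19], [5].

**Definition 2.** For an open set $\Omega$ and $c>0$, let $S(\Omega,c)$ be the set of $x\in\Omega$ with $V(x)\ge c$ from which no trajectory contained in $\Omega$ reaches $\{V<c\}$. Set

$$N:=\{x\ne0:\ x\in S(\Omega,V(x))\text{ for some open }\Omega\ni x\}. \tag{1.5}$$

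A *trap* is a nonempty set of the form $K=S(\Omega,c)\cap\{V=c\}$, where $\Omega=\{V<c'\}$ and $c'>c>0$.

Thus $N$ consists of the nonzero states from which $V$ cannot be lowered locally, and every trap lies in $N$.

## 2. A General Criterion

Along with (1.1) we consider the driftless system

$$\dot x=\sum_{i=1}^m u_ig_i(x). \tag{2.1}$$

Let $\xi$ solve (2.1) on $[0,1]$ with a bounded control $v$, and let $x$ be the trajectory of (1.1) from $\xi(0)$ with control $v(t/\tau)/\tau$. Then $s\mapsto x(\tau s)$ solves $dx/ds=\tau f+\sum v_ig_i$, so

$$x(\tau\,\cdot)\to\xi\quad\text{uniformly on }[0,1]\text{ as }\tau\to0^+. \tag{2.2}$$

**Lemma 1.** The set $S=S(\Omega,c)$ is closed in $\Omega$. A solution of (1.1) or (2.1) that starts in $S$ remains in $S$ as long as it remains in $\Omega$.

**Proof:** The set $\Omega\setminus S$ is open by continuous dependence on the initial state. Invariance under (1.1) follows by concatenating controls. Invariance under (2.1) then follows from (2.2) and closedness. ∎

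For a trap $K$, the sets

$$S_\delta:=S\cap\{V\le c+\delta\},\qquad 0\le\delta<c'-c, \tag{2.3}$$

are therefore compact, and they decrease to $S_0=K$ as $\delta\downarrow0$. Hence every neighborhood of $K$ contains $S_\delta$ for small $\delta>0$.

We use the following hypothesis, which is implied by (1.2).

**H1.** If $(fV)(x)>0$, then every neighborhood of $x$ contains a solution of (2.1) joining $x$ to a point of $\{V<V(x)\}$.

We say that the *holding property* is satisfied if, whenever $V(x)<c'$ and $T>0$, some trajectory of duration $T$ starts at $x$ and stays in $\{V<c'\}$.

**Proposition 1.** (i) System (1.1) is $V$-stabilizable if and only if the holding property is satisfied and there is no trap.

(ii) H1 implies the holding property.

**Remark 1.** The sign restriction in H1 is necessary at strict minima along the control directions. Let $(z,y)$ be $C^1$ coordinates centered at $x$, with $g_iz=0$ for all $i$. Suppose that $V(0,\cdot)$ has a strict local minimum at $0$ and that $a:=(fV)(x)>0$.

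Since $V_y(x)=0$, there is a box $B=\{|z|\le\rho,\ |y|\le\rho\}$ such that $V(0,y)>V(x)$ for $0<|y|\le\rho$ and $V_z(x')(fz)(x'')\ge a/2$ for all $x',x''\in B$. While a trajectory from $x$ stays in $B$, it satisfies

$$V(x(t))\ge V(0,y(t))+at/2.$$

For a fixed short time it can leave $B$ only through $|y|=\rho$. So $V$ rises by an amount independent of the control, and the holding property fails.

**Proof of Proposition 1:** (i) Necessity follows from (1.4) and convergence, by taking $\varepsilon$ small.

For sufficiency, let $x\in\Omega=\{V<c'\}$, and let $R$ be the set reachable from $x$ within $\Omega$. We claim that

$$c:=\inf_R V=0. \tag{2.4}$$

Otherwise $R\subset S(\Omega,c)$. A minimizing sequence has a limit point with $V=c<c'$, and this point belongs to $S(\Omega,c)$ by Lemma 1. This would give a trap.

Put $c_k:=(1+\varepsilon)^{k/2}$, $k\in\mathbb Z$. Let $\theta_k(x)\in[0,\infty]$ be the infimum of the times in which $x$ can be steered into $\{V<c_k\}$ within $\{V<c_{k+2}\}$. By (2.4), continuous dependence and compactness, there is $\tau_k<\infty$ with $\theta_k<\tau_k$ on $\{V\le c_{k+1}\}$. Define $\kappa(0):=-\infty$ and

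$$\kappa(x):=\min\{k:\theta_k(x)<\tau_k\},\qquad x\neq0.$$

The minimum exists, because $\theta_k(x)<\infty$ forces $V(x)<c_{k+2}$. Moreover,

$$V(x)\le c_k\ \Rightarrow\ \kappa(x)\le k-1. \tag{2.5}$$

Given $x\ne0$ and $h>0$, put $k=\kappa(x)$. Choose a control that steers $x$ into $\{V<c_k\}$, within $\{V<c_{k+2}\}$, in a time $T<\theta_k(x)+h/2$. If $T<h$, prolong it up to time $h$ inside $\{V<c_k\}$, using the holding property. Let $\varphi(\cdot,h,x)$ be its restriction to $[0,h]$, and let $x^+$ be the state at time $h$.

If $T\le h$, then $\kappa(x^+)\le k-1$ by (2.5). If $T>h$, then

$$\theta_k(x^+)\le T-h<\theta_k(x)-h/2.$$

Consequently $\kappa(x(t_i))$ is nonincreasing, and it cannot equal $k$ at two sampling instants that are $2\tau_k$ or more apart. It therefore tends to $-\infty$, uniformly for bounded $x(0)$.

If $\kappa(x(t_i))\le k$, then $V(x(t))<c_{k+2}$ for all $t\ge t_i$. This proves convergence. It also proves (1.4), since $V(x(0))>c_{\kappa(x(0))}$ for $x(0)\ne0$ by (2.5).

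(ii) Let $x_0\in\Omega=\{V<c'\}$ and $T>0$. Choose $\eta>0$ with $V(x_0)+\eta(T+1)<c'$. Let $R$ be the set of pairs $(t,x)$, $0\le t\le T+1$, such that $x$ is reachable from $x_0$ at time $t$ within $\Omega$. Let $(\bar t,\bar x)$ minimize $V(x)-\eta t$ on the compact set $\overline R$. Comparison with $(0,x_0)$ shows that $\bar x\in\Omega$.

Suppose that $\bar t<T+1$. There is a trajectory in $\Omega$ from $\bar x$, of duration $\tau<T+1-\bar t$, with

$$V(x(\tau))-\eta\tau<V(\bar x).$$

Indeed, take $u=0$ if $(fV)(\bar x)\le0$, and use H1 and (2.2) otherwise. Applying the same control from a point of $R$ close to $(\bar t,\bar x)$ contradicts minimality. Hence $\bar t=T+1$, and $R$ contains a pair with $t>T$. ∎

## 3. An Invariance Principle Extending the Artstein-Sontag Theorem

We first locate $N$ for smooth data. In that case let $\mathcal L:=Lie\{g_1,\dots,g_m\}$ and $\mathcal D(x):=\{X(x):X\in\mathcal L\}$. The next lemma uses the classical enlargement technique of geometric control [8]. Its part (ii) contains the Goh and generalized Legendre-Clebsch conditions for the covector $DV(x)$.

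**Lemma 2.** Let $f,g_i,V$ be smooth.

(i) Let $X$ be a smooth vector field on an open subset of $\Omega$, with values in $\mathcal D$. Then the forward local flows of $X$, $-X$ and $f+X$ preserve $S(\Omega,c)$.

(ii) Assume H1, and let $x\in N$ and $X\in\mathcal L$. Then $(fV)(x)=0$. In each of the sequences

$$(X^kV)(x),\qquad ((\mathrm{ad}_X^kf)V)(x),\qquad k=1,2,\dots,$$

the first nonzero term, if there is one, is positive and has even index. In particular, $N\subset Z$ when $m=1$.

**Proof:** (i) A vector $\nu\neq0$ is a *normal* to $S$ at $x\in S$ if, for some $\rho>0$, the open ball with center $x+\rho\nu$ and radius $\rho|\nu|$ misses $S$. A $C^1$ curve in $S$ starting at $x$ then has initial velocity $v$ with $\nu^Tv\le0$. The Bony-Brezis theorem [14] gives a converse: a relatively closed subset of an open set is forward invariant under a locally Lipschitz field $Y$ if $\nu^TY(x)\le0$ for all its normals.

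Call a smooth field on $\Omega$ *tangent* if all normals to $S$ annihilate it. The $g_i$ are tangent by Lemma 1. If $X$ and $Y$ are tangent, the curve

$$t\mapsto e^{-sX}e^{tY}e^{sX}x \tag{3.1}$$

lies in $S$ for $x\in S$ and small $|s|,|t|$. Its velocity at $t=0$ is $((e^{-sX})_*Y)(x)$, whose $k$-th derivative at $s=0$ is $(\mathrm{ad}_X^kY)(x)$. Hence $[X,Y]$ is tangent. So all normals annihilate $\mathcal D$. They also satisfy $\nu^Tf\le0$ by Lemma 1, and (i) follows.

(ii) Let $x\in S=S(\Omega,V(x))$, so that $x$ minimizes $V$ on $S$. By H1 and Lemma 1, $(fV)(x)\le0$. By (i), $e^{sX}x\in S$, and the curve (3.1) with $Y=f$ lies in $S$ for small $t\ge0$. Thus, for small $|s|$,

$$V(e^{sX}x)-V(x)\ge0,\qquad DV(x)\,((e^{-sX})_*f)(x)\ge0.$$

Both functions of $s$ vanish at $s=0$, and Taylor's formula gives the claim. ∎

We return to locally Lipschitz data. A *motion* is a continuous curve that, on each compact subinterval of its domain, is a uniform limit of trajectories. It is *complete* if it is defined on $\mathbb R$.

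A *first integral* is a $C^1$ map $z$ from an open set $O$ to a Euclidean space with $g_iz=0$ for all $i$. Passing to the limit in the integral form of $\dot z=fz$ shows that every motion $\gamma$ satisfies

$$\frac d{dt}z(\gamma(t))=(fz)(\gamma(t))\quad\text{whenever }\gamma(t)\in O. \tag{3.2}$$

For example, a motion of $\dot z=A(z,y)$, $\dot y=u$ obeys the first equation, while $y$ need only be continuous. Generalized solutions of this kind go back to [16].

A point $x\in N$ is *rigid* if there is a first integral $z$ on a neighborhood $O$ of $x$ such that $\{x\}$ is the only continuum through $x$ in

$$\{x'\in N\cap O:\ V(x')=V(x),\ z(x')=z(x)\}. \tag{3.3}$$

The transversality and invariance hypotheses are as follows.

**H2.** Every point of $N$ is rigid.

**H3.** No set $N\cap\{V=c\}$ contains a complete motion.

**Proposition 2.** Assume H1; in particular, it suffices to assume (1.2).

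(i) Let $K$ be a trap whose points are all rigid. Then $K$ contains a complete motion, and every point of $K$ is the initial point of a motion $[0,\infty)\to K$.

(ii) Under H2 and H3, system (1.1) is $V$-stabilizable, hence SDF-WGAS.

(iii) Let $m=1$ and let $f,g,V$ be real analytic. Then H2 can be replaced in (ii) by the assumption that no set $N\cap\{V=c\}$ contains a complete orbit of $g$. A zero of $g$ counts as a complete orbit.

**Remark 2.** (i) The hypotheses of [18, Proposition 2], [19, Proposition 3] and [5, Proposition 2] include (1.2). Their proofs lower $V$ along arbitrarily short arcs from each nonzero state. These results therefore belong to the case $N=\emptyset$, in which H2 and H3 are vacuous.

(ii) It is enough to check the hypotheses with $N$ replaced by a larger set, such as the one defined by the conditions of Lemma 2(ii). Taking $Z$ gives the statement in the Introduction.

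(iii) For $m=1$ and smooth data, a point $x\in N$ is rigid as soon as $(g^rV)(x)\neq0$ for some $r\ge1$. Indeed, $g(x)\ne0$, so a flow box provides a first integral whose fibers are local orbits of $g$. The point $x$ is then isolated in (3.3).

**Proof of Proposition 2:** (i) Let $x\in K$. By Proposition 1(ii) and Lemma 1, there are numbers $\delta_j\downarrow0$ and trajectories

$$x_j:[0,2j]\to S_{\delta_j},\qquad x_j(0)=x,\qquad j=1,2,\dots$$

By the observation following (2.3),

$$\sup_t\ \mathrm{dist}(x_j(t),K)\to0. \tag{3.4}$$

No common bound on the controls is available. We show that the family $\{x_j\}$ is nevertheless uniformly equicontinuous.

Suppose it is not. Each $x_j$ is uniformly continuous, so along a subsequence there are $\rho>0$ and $s_j<t_j$ with

$$t_j-s_j\to0,\qquad |x_j(t_j)-x_j(s_j)|\ge\rho.$$

By (3.4) we may assume that $x_j(s_j)\to x^*\in K$. Let $z$ and $O$ be given by the rigidity of $x^*$. Let $B\subset O$ be a closed ball centered at $x^*$, of positive radius less than $\rho/2$.

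For large $j$, there is a first time $t_j'\in(s_j,t_j]$ at which $x_j$ meets $\partial B$. The arcs $C_j:=x_j([s_j,t_j'])$ are continua in $B$, so a subsequence converges in the Hausdorff metric to a continuum $C$. This continuum contains $x^*$ and meets $\partial B$. By (3.4), it lies in $K\subset N\cap\{V=c\}$.

Since $g_iz=0$, we have

$$|z(x_j(t))-z(x_j(s_j))|\le(t_j-s_j)\max_B|fz|,\qquad t\in[s_j,t_j'].$$

Hence $z=z(x^*)$ on $C$, which contradicts rigidity.

By the Arzelà-Ascoli theorem, a subsequence of $x_j$ converges locally uniformly on $[0,\infty)$. Likewise, a subsequence of $x_j(\cdot+j)$ converges locally uniformly on $\mathbb R$. Both limits are motions, and they lie in $K$ by (3.4).

(ii) By (i), H2 and H3, there is no trap. Proposition 1 applies.

(iii) Suppose that $K$ is a trap. We distinguish two cases.

**Case 1:** Some $x\in K$ has $(g^rV)(x)=0$ for all $r\ge1$. By analyticity, $V$ is constant on the maximal orbit of $g$ through $x$. This orbit is complete, because $V$ is proper. It lies in $K$ by Lemma 1, contrary to the assumption.

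**Case 2:** There is no such point. Then all points of $K$ are rigid by Remark 2(iii), and (i) contradicts H3.

So there is no trap, and Proposition 1 applies again. ∎

In the examples, $J(a,b):=(-b,a)$.

**Example 1.** Neither H2 nor its substitute in (iii) can be omitted. On $\mathbb R^2$ put $\rho=|x|^2$ and

$$f=x,\qquad g=Jx+(\rho-1)x,\qquad V=1+(\rho-1)^3.$$

Then $fV=6\rho(\rho-1)^2$ and $gV=6\rho(\rho-1)^3$. So (1.2) holds and $N$ lies in the unit circle.

For a local polar angle $\vartheta$, the function $z=e^{-2\vartheta}(1-1/\rho)$ is a first integral. On the circle, $z=0$ and $fz\ne0$. By (3.2), the circle contains no motion of positive duration, so H3 holds.

However, $\dot\rho=2\rho(1+u(\rho-1))$, and no trajectory leaves $\{\rho\ge1\}$. The system is not stabilizable. The obstruction is the unit circle, which is a complete orbit of $g$.

**Example 2.** Let $q:\mathbb R^2\to\mathbb R$ be smooth. For $(z,y)\in\mathbb R^2\times\mathbb R$ put $p=y^3+z_1^2y-z_1$, and consider

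$$\dot z=Jz+q(z)\,p^2z,\qquad \dot y=u,\qquad V=|z|^2+p^2. \tag{3.5}$$

The function $gV=2p(3y^2+z_1^2)$ vanishes exactly when $p=0$, and then $fV=0$. So (1.2) holds.

The earlier methods do not apply to this $V$ if $q$ is positive somewhere. At $y=0$ we have $fV=-2z_1z_2+O(z_1^2)$ and $gV=-2z_1^3$, so no locally bounded feedback makes $V$ nonincreasing. Also, every nonzero point with $p=0$ and $q>0$ belongs to $N$, because $|z|$ is nondecreasing near it. So no test for local decrease of $V$ can succeed there.

On $\{p=0\}$ either $g^2V>0$ or $g^6V>0$, which gives H2. On the same set,

$$(\mathrm{ad}_g^kf)V=2|z|^2q(z)\,g^kV,\qquad k\ge1.$$

Thus $N\subset\{p=0,\ q\ge0,\ z\ne0\}$ by Lemma 2. By (3.2), motions in this set satisfy $\dot z=Jz$. Proposition 2 shows that *(3.5) is SDF-WGAS if $q$ takes a negative value on every circle $|z|=R>0$.*

For this family the condition is also necessary. If $q\ge0$ on $|z|=R$, then $\{|z|\ge R\}$ is invariant by Gronwall's inequality.

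Finally, motions cannot be replaced by trajectories in H3. For $q\equiv1$ the system is not stabilizable. Yet $N$ contains no complete trajectory, because $y\sim z_1^{1/3}$ is not Lipschitz in time when $z_1$ crosses zero.

## 4. Lie Algebraic Conditions and a Divergence Criterion

In this section $f,g_i,V$ are smooth. A point $x$ is of *finite type* if $\dim\mathcal D$ is constant near $x$ and the following holds: for every smooth local field $X$ with values in $\mathcal D$ and $X(x)\neq0$, there is $k\ge1$ with $(X^kV)(x)\ne0$.

For $m=1$, let $r(x)$ be the least $r\ge1$ with $(g^rV)(x)\ne0$. When it exists, define near $x$

$$f_r:=f-\frac{fg^{r-1}V}{g^rV}\,g,\qquad r=r(x). \tag{4.1}$$

**Proposition 3.** Under H1, each of the following conditions implies that (1.1) is $V$-stabilizable.

(i) Every $x\in N$ is of finite type. Moreover, for every $x\in N$ and every smooth field $F$ near $x$ with $F-f$ taking values in $\mathcal D$, there are $k\ge1$ and $Y\in\mathcal L$ such that

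$$(F^kV)(x)\ne0\quad\text{or}\quad((\mathrm{ad}_F^kY)V)(x)\ne0. \tag{4.2}$$

(ii) We have $m=1$. For every $x\in N$, the number $r=r(x)$ exists, and there are $k\ge1$ and $0\le j<r$ such that

$$(f_r^kg^jV)(x)\ne0\quad\text{or}\quad((\mathrm{ad}_{f_r}^kg)V)(x)\ne0. \tag{4.3}$$

**Remark 3.** Unlike the conditions of [19] and [5], these tests do not ask for a sign, or for the vanishing of other brackets. The drift $f$ cannot be used in place of $f_r$. For $\dot z=y^2z$, $\dot y=z+u$ and $V=z^2+y^2$, condition (1.2) holds and $(\mathrm{ad}_f^2g)V=-4z^3$ on $\{gV=0\}$, but $|z|$ never decreases.

The proof finds a part of a trap on which the motions are smooth. The rank argument is modeled on Boardman's Jacobian extensions [3].

**Lemma 3.** Let $E\ne\emptyset$ be a set of points of finite type. Suppose that $E$ lies in a level set $\{V=c\}$ and in an open set where $\dim\mathcal D=d$. Then there are $x\in E$ and a smooth $\mathbb R^d$-valued map $\phi$ near $x$ such that $\phi$ vanishes on $E$ near $x$, and $D\phi(x)$ is invertible on $\mathcal D(x)$.

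**Proof:** Let $\ell\ge0$ be the largest integer with the following property. There are $x\in E$, a neighborhood $O$ of $x$, and smooth functions $\phi_1,\dots,\phi_\ell$ on $O$ that vanish on $E\cap O$ and whose differentials are independent on $\mathcal D(x)$.

Suppose that $\ell<d$. After shrinking $O$, the differentials are independent on $\mathcal D$ throughout $O$. We may also assume that there is a nowhere zero smooth field $X$ on $O$, with values in $\mathcal D$, such that $X\phi_i=0$ for all $i$.

If a smooth function $\psi$ vanishes on $E\cap O$, then so does $X\psi$. Otherwise $\psi$ could be added to the list at a point where $X\psi\ne0$, contradicting maximality. Starting from $\psi=V-c$, we obtain $(X^kV)(x)=0$ for all $k\ge1$. This contradicts finite type, so $\ell=d$. ∎

**Proof of Proposition 3:** (i) Near each point of $N$, the Frobenius theorem gives a submersion $z$ with $\ker Dz=\mathcal D$. Let $C\subset N$ be a continuum in its domain on which $V$ and $z$ are constant. Lemma 3 gives a point of $C$ near which $(z,\phi)$ is a coordinate system that is constant on $C$. This point is isolated in $C$, so $C$ is a singleton. Thus H2 holds.

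Suppose that $K$ is a trap. Apply Lemma 3 to the intersection of $K$ with a small open set meeting it. We obtain $x\in K$ and coordinates $(z,\phi)$ near $x$, with $\phi=0$ on $K$. Let $F$ be the unique smooth field near $x$ such that $F-f$ takes values in $\mathcal D$ and $F\phi=0$.

By Proposition 2(i), a motion $\gamma$ in $K$ starts at $x$. By (3.2), for small $t\ge0$,

$$\frac d{dt}(z,\phi)(\gamma(t))=(fz,0)(\gamma(t))=(Fz,F\phi)(\gamma(t)).$$

Hence $\gamma(t)=e^{tF}x$. Since $V$ is constant on $\gamma$, we get $(F^kV)(x)=0$ for all $k\ge1$.

Fix $Y\in\mathcal L$, a small $t>0$ and $s\in[0,t]$. By Lemma 2(i), the curve

$$\sigma\mapsto e^{sF}e^{\sigma Y}\gamma(t-s)$$

lies in $S$ for small $|\sigma|$. At $\sigma=0$ it passes through $\gamma(t)$, which minimizes $V$ on $S$. Therefore

$$DV(\gamma(t))\,((e^{sF})_*Y)(\gamma(t))=0,\qquad 0\le s\le t.$$

Differentiate $k$ times at $s=0$, and then let $t\to0$. This gives $((\mathrm{ad}_F^kY)V)(x)=0$, so (4.2) fails at $x$. Hence there is no trap, and Proposition 1 applies.

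(ii) H2 holds by Remark 2(iii). If $K$ is a trap, choose $x\in K$ with $r=r(x)$ minimal. Then $r\ge2$ by Lemma 2, and $g^jV=0$ on $K$ for $1\le j<r$. The preceding argument applies with $\phi=g^{r-1}V$, for which $F=f_r$. In addition, each $g^jV$ with $0\le j<r$ is constant along $\gamma$. Thus (4.3) fails at $x$, a contradiction. ∎

The last result allows complete motions in $N$, including equilibria. Let $\Sigma$ be the set of nonzero points near which $\dim\mathcal D$ is constant and at which $V$, restricted to the leaf of $\mathcal D$, has a nondegenerate local minimum.

In Frobenius coordinates $(z,y)$, the implicit function theorem applied to $V_y=0$ represents $\Sigma$ locally as a graph $y=h(z)$. Hence $\Sigma$ is a submanifold complementary to $\mathcal D$. It carries a unique smooth tangent field $F$ such that $F-f$ takes values in $\mathcal D$. This field plays the role of the zero dynamics of [4]. We give each component of $\Sigma$ its Riemannian volume and put

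$$I(T,x):=\int_0^T(\operatorname{div}F)(e^{tF}x)\,dt.$$

**Proposition 4.** Assume H1, $N\subset\Sigma$, and $\dim Lie\{f,g_1,\dots,g_m\}|_x=n$ for all $x\in N$. Suppose that, for every $x$ whose orbit under $F$ remains in $N\cap\{V=V(x)\}$ for all $t\ge0$, there is $T>0$ with $I(T,x)>0$. Then (1.1) is $V$-stabilizable. The condition on $I$ holds, in particular, if $\operatorname{div}F>0$ on $N$.

**Proof:** We use a volume argument in the spirit of [13]. Suppose that $K$ is a trap, and put $P_\delta:=S_\delta\cap\Sigma$. The manifold $\Sigma$ is closed in some open set containing it, hence containing $K$. So $P_\delta$ is compact for small $\delta$, and $P_0=K$.

By H1, $FV=fV\le0$ on $\Sigma$. Locally, $F$ extends to a field $f+X$ with $X$ taking values in $\mathcal D$. By Lemma 2(i), the sets $P_\delta$, including $K$, are forward invariant under $F$.

We show that $P_\delta$ has positive volume for small $\delta>0$. Take $x\in K$ and a Frobenius box $B\subset\{V<c+\delta\}$ around $x$, in which $\Sigma$ is a graph over the $z$ variables. Krener's theorem [10] states that, under the rank condition at $x$, the set reachable from $x$ within any neighborhood has nonempty interior. Thus $S\cap B$ has interior points. By Lemma 2(i), applied to the coordinate fields $\partial/\partial y_i$, the set $S\cap B$ is a union of fibers of $z$ in $B$. Therefore $P_\delta$ has nonempty interior in $\Sigma$.

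The hypothesis on $I$ applies to every point of $K$. By continuity and compactness, there are $\alpha,\delta>0$ and $0<T_1\le T_2$ such that each $x\in P_\delta$ satisfies $I(T,x)\ge\alpha$ for some $T\in[T_1,T_2]$. Applying this repeatedly along an orbit gives

$$I(t,x)\ge\alpha\Big(\frac t{T_2}-1\Big)-T_2\max_{P_\delta}|\operatorname{div}F|,\qquad x\in P_\delta,\ t\ge0.$$

By Liouville's formula,

$$\operatorname{vol}(P_\delta)\ge\operatorname{vol}(e^{tF}P_\delta)=\int_{P_\delta}e^{I(t,x)}\,d\!\operatorname{vol}(x)\to\infty.$$

This contradicts the compactness of $P_\delta$. So there is no trap, and Proposition 1 applies. ∎

**Example 3.** On $\mathbb R^2\times\mathbb R$ consider

$$\dot z=(y^2-z_2^4)z+(y+z_1z_2)Jz,\qquad\dot y=u,\qquad V=|z|^2+y^2.$$

Condition (1.2) holds, and $Z=\{y=z_2=0,\ z_1\ne0\}$ consists of equilibria of $f$. So the Jurdjevic-Quinn invariance condition fails on every positive level set.

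The small-time method fails for this $V$ as well. Along trajectories that start at a given point of $Z$ and stay in a fixed bounded set, $|\dot z_2|\le C(|y|+|z_2|)$. By Gronwall's inequality, $\int_0^tz_2^4\le\int_0^ty^2$ for small $t$. Since $\frac d{dt}\log|z|=y^2-z_2^4$, the function $V$ cannot fall below its initial value in that time.

On the other hand, $\Sigma=\{y=0,\ z\neq0\}$ and $F=-z_2^4z+z_1z_2Jz$. On $Z\supset N$, the fields $g$, $[g,f]=(Jz,0)$ and $\mathrm{ad}_g^2f=(2z,0)$ span $\mathbb R^3$, and $\operatorname{div}F=z_1^2>0$. By Proposition 4, the system is SDF-WGAS.

## References

[1] Z. Artstein, Stabilization with relaxed controls, *Nonlinear Anal.* 7 (1983), 1163–1173.

[2] A. Bacciotti and F. Ceragioli, Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions, *ESAIM COCV* 4 (1999), 361–376.

[3] J. M. Boardman, Singularities of differentiable maps, *Publ. Math. IHÉS* 33 (1967), 21–57.

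[4] C. I. Byrnes, A. Isidori and J. C. Willems, Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems, *IEEE Trans. Automat. Control* 36 (1991), 1228–1240.

[5] K. Chrysafi and J. Tsinias, A general class of control Lyapunov functions and sampled-data stabilization, arXiv:1908.00934.

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, *IEEE Trans. Automat. Control* 42 (1997), 1394–1407.

[7] L. Faubourg and J.-B. Pomet, Control Lyapunov functions for homogeneous "Jurdjevic-Quinn" systems, *ESAIM COCV* 5 (2000), 293–311.

[8] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.

[9] V. Jurdjevic and J. P. Quinn, Controllability and stability, *J. Differential Equations* 28 (1978), 381–389.

[10] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12 (1974), 43–52.

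[11] F. Mazenc and M. Malisoff, Further constructions of control-Lyapunov functions and stabilizing feedbacks for systems satisfying the Jurdjevic-Quinn conditions, *IEEE Trans. Automat. Control* 51 (2006), 360–365.

[12] M. Motta and F. Rampazzo, Asymptotic controllability and Lyapunov-like functions determined by Lie brackets, *SIAM J. Control Optim.* 56 (2018), 1508–1534.

[13] A. Rantzer, A dual to Lyapunov's stability theorem, *Systems Control Lett.* 42 (2001), 161–168.

[14] R. M. Redheffer, The theorems of Bony and Brezis on flow-invariant sets, *Amer. Math. Monthly* 79 (1972), 740–747.

[15] E. D. Sontag, A "universal" construction of Artstein's theorem on nonlinear stabilization, *Systems Control Lett.* 13 (1989), 117–123.

[16] H. J. Sussmann, On the gap between deterministic and stochastic ordinary differential equations, *Ann. Probab.* 6 (1978), 19–41.

[17] J. Tsinias, Remarks on asymptotic controllability and sampled-data feedback stabilization for autonomous systems, *IEEE Trans. Automat. Control* 55 (2010), 721–726.

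[18] J. Tsinias, New results on sampled-data feedback stabilization for autonomous nonlinear systems, *Systems Control Lett.* 61 (2012), 1032–1040; arXiv:1207.0907.

[19] J. Tsinias and D. Theodosis, Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems, *IEEE Trans. Automat. Control* 61 (2016), 1334–1339; see also arXiv:1506.00078.

[20] J. Tsinias and D. Theodosis, Further remarks on the sampled-data feedback stabilization problem, arXiv:2307.11517.
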